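# Online Microgrid Scheduling with Forecasts: The Benefit of Randomization for One, Two, and Three Generators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomization and prediction each lower the cost of scheduling generators online. This paper asks how much randomization is still worth once a good forecast is available. Suppose that, under a forecast of any kind, a randomized algorithm is $(1+\varepsilon)$-competitive against an oblivious adversary. For a fixed fleet of fast-responding generators with positive sunk costs, we convert it into a deterministic algorithm. As $\varepsilon\to0$, the resulting ratio exceeds 1 by at most $(2+o(1))\varepsilon\ln(1/\varepsilon)$ for any number of identical generators, by $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ for two arbitrary generators, and by $O(1/\log(1/\varepsilon))$ for any fleet.

Explicit fleets of one, two, and three generators attain these bounds. The first two examples use lists of scenarios. The third needs only a $\pm5\%$ interval forecast of electricity demand: over $T$ slots, a randomized scheduler loses the cost of one start-up in expectation, while every deterministic scheduler can be made to lose $\Omega(T/\log T)$. The same three rates classify all finite metrical task systems when regret is measured per task.

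**Keywords:** microgrids; energy generation scheduling; derandomization; interval prediction; metrical task systems

## 1. INTRODUCTION

A microgrid operator decides in each time slot which local generators to run. Starting a generator is expensive, and whether a start pays off depends on demand that has not yet arrived. For identical generators and no forecast, the best competitive ratio is 3 for deterministic algorithms [13] and 2 for randomized ones [1, 4].

Hajiesmaili, Chau, Chen, and Huang [12] proposed to combine randomization with interval prediction, and reported costs close to the offline optimum on real traces. Their work leaves open how much of the gain needs the random choices. This matters because a randomized guarantee holds only in expectation, and only for inputs that do not react to the operator. We study two questions.

1. **Can randomization be removed?** If a forecast lets a randomized algorithm come close to the optimum, does it let a deterministic algorithm do so?

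2. **What determines the loss?** In particular, does the answer for one generator carry over to a fleet?

| Fleet | Deterministic excess ratio when the randomized one is $\varepsilon$ | Attained by |
|---|---|---|
| Identical generators | $(2+o(1))\,\varepsilon\ln(1/\varepsilon)$ | One generator, scenario list |
| Two generators | $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ | Two generators, scenario list |
| Any fixed fleet | $O(1/\log(1/\varepsilon))$ | Three generators, interval forecast |

Table 1: The worst case over all forecasts. The excess ratio is the competitive ratio minus 1.

**Summary of contributions.** For fast-responding generators with positive sunk costs, and for general task systems, we obtain the following results.

- We give three deterministic algorithms with the guarantees in Table 1. They use a given randomized algorithm only through its state and transition probabilities. Their guarantees hold input by input, so they apply to every kind of forecast.

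- We prove matching lower bounds, including the constant 2. For identical generators, randomization reduces the excess ratio by at most a logarithmic factor. With three different generators and an interval forecast, the reduction can be exponential.

- We classify all finite metrical task systems by regret per task. The first rate holds for two points, the second for three collinear points, and the third for every other metric. For competitive ratios we prove the bound $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ on every fixed finite metric, and show that a five-point metric attains it.

Sec. 2 discusses earlier work, Sec. 3 states the problem, and Sec. 4 recalls the offline structure. The algorithms are in Sec. 5 and the lower bounds in Secs. 6 and 7. Sec. 8 treats task systems, and Sec. 9 concludes.

## 2. RELATED WORK

**Energy generation scheduling in microgrids.** Lu *et al.* [13] introduced the model, the algorithm CHASE, and the layering argument used in Sec. 5.1. Hajiesmaili *et al.* [12] obtained a randomized ratio of about 2.128 and an algorithm that uses interval predictions. Menati *et al.* [14] improved the deterministic ratio under exact lookahead. In the related right-sizing problem, Albers and Quedenfeld settled the case of identical machines [1] and gave a deterministic $(2d+1)$-competitive algorithm for $d$ types [2]. They also ask how fractional schedules can be rounded cheaply [2]. None of these results makes the deterministic ratio tend to 1 whenever the randomized ratio does.

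**Randomization and prediction in online algorithms.** On $n$-point metrical task systems without forecasts, the deterministic ratio is $2n-1$ [7] and the randomized ratio is $O(\log^2 n)$ [8]. The derandomization of Ben-David *et al.* [5] requires competitiveness against adaptive adversaries. Predictions for task systems are studied in [3], and interval predictions for ski rental and search in [15].

The closest work is by Cosson and Massoulié [9]. They simulate any randomized algorithm within a factor $1+\delta$ by a random choice among $\lceil n^2/\delta\rceil$ deterministic ones. We allow a single deterministic algorithm and compare its excess over the optimum with that of the randomized one.

**Borrowed techniques.** Work functions go back to [7], and rounding with one uniform threshold is standard [1, 4]. Our exponential thresholds and price ladders adapt ideas from one-way trading [10]. Repeated halving of a population appears in [6]. Similar rates arise offline for almost-satisfiable constraint problems [11, 16], though we use no result from that area.

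## 3. ENERGY GENERATION SCHEDULING WITH FORECASTS

### 3.1 System Model

We use the model of [12, 13], but allow the generators to differ.

**Demand and external supply:** The input in slot $t$ is $\sigma(t)=(a(t),h(t),p(t))\ge0$, consisting of net electricity demand, heat demand, and grid price. External heat costs $c_g\ge0$ per unit.

**Local generation:** Generator $i\in\{1,\dots,N\}$ has capacity $L_i$, start-up cost $\beta_i>0$, sunk cost $c_{m,i}>0$ per slot, incremental cost $c_{o,i}\ge0$, and heat recovery efficiency $\eta_i\ge0$. Generators are *fast-responding*: they have no ramping limits or minimum on/off times. Put
$$B=\sum_i\beta_i,\qquad \tau=B/\min_i c_{m,i}.$$

**Cost:** A *state* $y$ is the set of running generators. Its operating cost is
$$\psi_t(y)=\min_{0\le u_i\le L_i}\Big\{\sum_{i\in y}(c_{m,i}+c_{o,i}u_i)+p(t)\Big[a(t)-\sum_{i\in y}u_i\Big]^++c_g\Big[h(t)-\sum_{i\in y}\eta_iu_i\Big]^+\Big\}.\tag{1}$$
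Let $d(y,y')=\sum_{i\in y'\setminus y}\beta_i$. A schedule starts at $y_0=\emptyset$ and has
$$\mathsf{cost}(y)=\sum_{t=1}^T\big(d(y_{t-1},y_t)+\psi_t(y_t)\big).$$
Its *regret* is $\mathsf{reg}(y)=\mathsf{cost}(y)-\mathsf{OPT}$, where $\mathsf{OPT}$ is the offline minimum.

### 3.2 Problem Definition

A *forecast model* $\mathcal F$ is any set of finite sequences of pairs $(\sigma(t),f(t))$, where $f(t)$ is an arbitrary message. An online algorithm knows $\mathcal F$ and chooses $y_t$ after seeing the first $t$ pairs. This covers exact lookahead, rolling intervals, and forecasts whose accuracy decays with lead time. An *interval forecast* consists of all inputs with $\underline\sigma(t)\le\sigma(t)\le\overline\sigma(t)$, for bounds known in advance. A *scenario list* is a finite $\mathcal F$.

An algorithm is $c$-competitive on $\mathcal F$ if its expected cost is at most $c\cdot\mathsf{OPT}$ on every member of $\mathcal F$. Let $\mathsf{CR}_{\det}(\mathcal F)$ be the infimum of such $c$ over deterministic algorithms. For a fixed fleet, define
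$$G(\varepsilon)=\sup\{\mathsf{CR}_{\det}(\mathcal F)-1:\text{ some randomized algorithm is }(1+\varepsilon)\text{-competitive on }\mathcal F\}.$$

**THEOREM 1.** *As $\varepsilon\to0$:*

*(a) For identical generators, $G(\varepsilon)\le(2+o(1))\varepsilon\ln(1/\varepsilon)$, uniformly in their number and parameters.*

*(b) For two generators, $G(\varepsilon)=O(\sqrt{\varepsilon\log(1/\varepsilon)})$.*

*(c) For every fleet, $G(\varepsilon)=O(1/\log(1/\varepsilon))$.*

*The constants in (b) and (c) depend only on $N$ and $\tau$. There are fixed fleets of one, two, and three generators that attain (a) with its constant, and (b) and (c) up to constants. Bound (c) is attained by interval forecasts.*

The upper bounds follow from Theorems 2–4 and the lower bounds from Theorems 5–7.

## 4. OVERVIEW OF THE OFFLINE STRUCTURE

For the analysis, append a slot $T+1$ with $\psi_{T+1}\equiv0$ in which every schedule moves to $\emptyset$. This changes no cost. The work function is
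$$w_0(y)=d(\emptyset,y),\qquad w_t(y)=\min_z\{w_{t-1}(z)+\psi_t(z)+d(z,y)\}.$$
Define the *toll* of a move, the *overflow* at a state, and their sum:
$$e_t(y,y')=w_{t-1}(y)+d(y,y')-w_{t-1}(y'),$$
$$o_t(y')=w_{t-1}(y')+\psi_t(y')-w_t(y'),\qquad r_t(y,y')=e_t(y,y')+o_t(y').$$
All three are known in slot $t$.

**LEMMA 1.** *(i) $0\le e_t\le B$ and $o_t\ge0$. (ii) $\mathsf{reg}(y)=\sum_{t=1}^{T+1}r_t(y_{t-1},y_t)$. (iii) $r_t(y,v)\le r_t(u,v)+B$ for all states $y,u,v$.*

PROOF. The triangle inequality gives $w_t(y')\le w_t(y)+d(y,y')$. Also $d(y,y')+d(y',y)\le B$. These facts bound $e_t$, and choosing $z=y'$ in the recursion gives $o_t\ge0$. The sum in (ii) telescopes, with $w_0(\emptyset)=0$ and $w_{T+1}(\emptyset)=\mathsf{OPT}$. Finally, $r_t(y,v)-r_t(u,v)\le d(u,y)+d(y,u)\le B$. □

Given a deterministic schedule $y$ and a random schedule $Y$, call slot $t$ *light* if $\Pr(Y_t=y_t)<1/2$.

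**LEMMA 2.** *$B$ times the number of light slots is at most $\tau\,(\mathsf{cost}(y)+2\,\mathbb E\,\mathsf{cost}(Y))$.*

PROOF. In a light slot, either $y_t\ne\emptyset$ or $\Pr(Y_t\ne\emptyset)>1/2$. Every nonempty state costs at least $\min_ic_{m,i}$. □

## 5. DETERMINISTIC ONLINE ALGORITHM DESIGN

Fix a randomized online algorithm, and let $Y$ be its schedule. The law of $(Y_1,\dots,Y_t)$ depends only on the first $t$ input pairs, so a deterministic online algorithm may use it. We write $y$ for the deterministic schedule.

### 5.1 Identical Generators

Consider one generator first. The idea is to accept a higher toll as more probability gathers in the other state. For $\lambda>2$, put
$$\gamma=\frac1{e^{\lambda/2-1}-1},\qquad g(z)=\beta\gamma\big(e^{\lambda[z-1/2]^+}-1\big).$$

**Algorithm 1: TRACK1, for slot $t$**

1. Let $\bar y$ be the state other than $y_{t-1}$, and let $z=\Pr(Y_t=\bar y)$.
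2. If $z>1/2$ and $e_t(y_{t-1},\bar y)\le g(z)$, set $y_t=\bar y$. Otherwise set $y_t=y_{t-1}$.

For $N$ identical generators, write $\psi_t(y)=\varphi_t(|y|)$. *Layer* $k$ is the one-generator problem with operating cost 0 when off and $\varphi_t(k)-\varphi_t(k-1)$ when on. Generator $k$ runs TRACK1 on layer $k$, with the random schedule $\mathbf 1[|Y_t|\ge k]$.

**THEOREM 2.** *For identical generators and every input,*
$$\mathsf{reg}(y)\le\lambda\,\mathbb E\,\mathsf{reg}(Y)+2\lambda\gamma\,\mathbb E\,\mathsf{cost}(Y).$$

PROOF. Start with one generator and arbitrary real operating costs. Let $\Phi_t=g(\Pr(Y_t\ne y_t))$. In slot $t$, write $\bar e=e_t(y_{t-1},\bar y)$ and $z'=\Pr(Y_{t-1}=\bar y)$, so that $\Phi_{t-1}=g(z')$.

If the algorithm switches, it pays the toll $\bar e\le g(z)$ and has $\Phi_t=0$. Otherwise it pays no toll and has $\Phi_t=g(z)\le\bar e$. The function $\min\{\bar e,g(\cdot)\}$ is nondecreasing, with slope at most $\lambda(\bar e+\beta\gamma)$. Hence
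$$e_t(y_{t-1},y_t)+\Phi_t=\min\{\bar e,g(z)\}\le\Phi_{t-1}+\lambda(\bar e+\beta\gamma)[z-z']^+.\tag{2}$$
The schedule $Y$ moves from $y_{t-1}$ to $\bar y$, at toll $\bar e$, with probability at least $[z-z']^+$.

Next, $\Phi_t\le\beta=g(1-1/\lambda)$, so $\Pr(Y_t=y_t)\ge1/\lambda$. This gives $o_t(y_t)\le\lambda\,\mathbb E\,o_t(Y_t)$, and also $y_{T+1}=\emptyset$. Add the overflow bound to (2) and sum over $t$. Since $Y$ has as many stops as starts, Lemma 1 yields
$$\mathsf{reg}(y)\le\lambda\,\mathbb E\,\mathsf{reg}(Y)+2\lambda\gamma\,\mathbb E[\text{start-up cost of }Y].\tag{3}$$

For $N$ generators, $\varphi_t(k)$ equals $kc_m$ plus the minimum of a convex function over $[0,kL]$, so it is convex in $k$. Let $C_0=\sum_t\varphi_t(0)$. Splitting a fleet schedule into layers preserves its operating cost apart from $C_0$, and does not increase its start-up cost. Conversely, any layer schedules combine into a fleet schedule that costs at most $C_0$ plus their total, because the first $j$ increments of $\varphi_t$ are its smallest $j$ increments. Thus $\mathsf{OPT}$ equals $C_0$ plus the sum of the layer optima. Summing (3) over the layers completes the proof. □

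Choose $\lambda$ so that $\gamma=\varepsilon/\ln(1/\varepsilon)$. Then $\lambda=(2+o(1))\ln(1/\varepsilon)$ and $\lambda\gamma=O(\varepsilon)$, which proves the upper bound in Theorem 1(a).

### 5.2 Two Generators

Let $x_i(t)=\Pr(i\in Y_t)$. Draw $\theta$ uniformly from $[0,1)$ once. Let the schedule $Z$ run generator 1 when $\theta<x_1(t)$ and generator 2 when $\theta\ge1-x_2(t)$.

**LEMMA 3.** *$\mathbb E\,\mathsf{cost}(Z)\le\mathbb E\,\mathsf{cost}(Y)$.*

PROOF. The schedule $Z$ starts generator $i$ with probability $[x_i(t)-x_i(t-1)]^+$, the least possible for these marginals.

Each external supply cost in (1) is a convex function of a nonnegative linear form in $(u_1,u_2)$. Their sum $F$ therefore satisfies $F(u_1,0)+F(0,u_2)\le F(0,0)+F(u_1,u_2)$. At an optimal dispatch for $\{1,2\}$, this gives
$$\psi_t(\{1\})+\psi_t(\{2\})\le\psi_t(\emptyset)+\psi_t(\{1,2\}).$$
For fixed marginals, the expected operating cost is thus nondecreasing in the probability that both generators run. The schedule $Z$ minimizes that probability. □

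In each slot, the states of $Z$ partition $[0,1)$ into at most three intervals, called *cells*. We identify a cell with its state. Fix $0<q\le1/72$, let $\Lambda=\ln(1+1/q)$, and let $z(I)$ be the distance from $1/2$ to the cell $I$. Define
$$\hat g(m)=q\big(e^{\Lambda[3q-m]^+/q}-1\big),\qquad\Phi(I)=6\,[z(I)-1/6]^++\hat g(|I|).$$
The potential $\Phi$ is large for cells that are far from the middle or very thin. Note that $\hat g(2q)=1$, and that $\Phi(I)=0$ when $|I|\ge1/3$.

**Algorithm 2: TRACK2, for slot $t$**

1. Let $I$ be the cell chosen in slot $t-1$.
2. Choose a cell $J$ of slot $t$ that minimizes $r_t(I,J)/B+\Phi(J)-56q\,\mathbf 1[|J|<1/2]$.

Scale costs so that $B=1$, and let
$$\rho_t=\mathbb E\,r_t(Z_{t-1},Z_t)=\sum_{I,J}|I\cap J|\,r_t(I,J).$$

**LEMMA 4.** *For every cell $I$ of slot $t-1$, some cell $J$ of slot $t$ satisfies*
$$r_t(I,J)+\Phi(J)\le\Phi(I)+3\Lambda\rho_t/q+56q\,\mathbf 1[|J|<1/2].$$

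PROOF. The longest old cell has potential 0. By Lemma 1(iii), the claim for that cell implies the claim whenever $\Phi(I)\ge1$. So assume $\Phi(I)<1$. Then $m=|I|>2q$ and $z(I)<1/3$.

*Case 1: $m\ge9q$.* The new cells cut $I$ into at most three pieces, and at least one has length $3q$ or more. Take such a piece nearest to $1/2$, and let $J$ be its cell. At most two shorter pieces separate it from the point of $I$ nearest to $1/2$. Hence $z(J)\le z(I)+6q$, $\hat g(|J|)=0$, and $r_t(I,J)\le\rho_t/(3q)$.

In the remaining cases $m<9q$. Then $I\subseteq[3q,1-3q]$, and every new cell that meets $I$ has $z(J)\le z(I)+9q$. The first term of $\Phi$ therefore rises by at most $54q$. Call the first and last new cells *outer*. An outer cell that meets $I$ has length at least $3q$, so its $\hat g$-term is 0.

*Case 2: some outer cell $J$ meets $I$ and has $r_t(I,J)\le\hat g(m)+\Lambda\rho_t/q$.* Choose it. The drop in the $\hat g$-term pays for $\hat g(m)$.

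*Case 3: otherwise.* Let $\nu$ be the length of the part of $I$ covered by outer cells. If $\nu>0$, then $\rho_t>\nu(\hat g(m)+\Lambda\rho_t/q)$. So in every event $\nu\hat g(m)\le\rho_t$ and $\nu<q/\Lambda$. The single remaining cell $J$ has $|I\cap J|=m-\nu>q$, which gives $r_t(I,J)\le\rho_t/q$. Since $e^x\le1+2x$ on $[0,1]$,
$$\hat g(|J|)\le\hat g(m-\nu)\le\hat g(m)+\frac{2\Lambda\nu}q\big(\hat g(m)+q\big)\le\hat g(m)+\frac{2\Lambda\rho_t}q+2q.$$

Each case gives the claim with the additive term $56q$. Each also has $r_t(I,J)\le\Phi(I)+\Lambda\rho_t/q$. If $|J|\ge1/2$, then $\Phi(J)=0$ and the additive term is not needed. □

**THEOREM 3.** *For two generators and every input, TRACK2 satisfies*
$$\mathsf{reg}(y)\le\frac{3\Lambda}q\,\mathbb E\,\mathsf{reg}(Y)+56q\tau\big(\mathsf{cost}(y)+2\,\mathbb E\,\mathsf{cost}(Y)\big).$$

PROOF. The chosen cell satisfies the inequality of Lemma 4. Sum it over $t\le T+1$, noting that slots 0 and $T+1$ have the single cell $\emptyset$. The indicator counts the slots that are light with respect to $Z$. Now apply Lemmas 1–3. □

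Taking $q=\sqrt{\varepsilon\ln(1/\varepsilon)}$ and solving for $\mathsf{cost}(y)$ proves the upper bound in Theorem 1(b).

### 5.3 Arbitrary Fleets

Let $n=2^N$, and fix an integer $k\ge1$.

**Algorithm 3: TRACK3, for slot $t$**

1. Set $u=y_{t-1}$. If $\Pr(Y_{t-1}=u)<n^{-k}$, *reset* $u$ to a most likely value of $Y_{t-1}$.
2. Choose $y_t$ to maximize $\Pr(Y_{t-1}=u,\,Y_t=y_t)$.

**THEOREM 4.** *For every fleet and input, TRACK3 satisfies*
$$\mathsf{reg}(y)\le n^{k+1}\,\mathbb E\,\mathsf{reg}(Y)+\frac\tau k\big(\mathsf{cost}(y)+2\,\mathbb E\,\mathsf{cost}(Y)\big).$$

PROOF. The chosen transition has probability at least $n^{-k-1}$. Hence $y_{T+1}=\emptyset$ and $r_t(u,y_t)\le n^{k+1}\,\mathbb E\,r_t(Y_{t-1},Y_t)$. By Lemma 1(iii), each reset adds at most $B$.

Consider a reset in slot $t$. Let $s<t$ be the last slot in which $u$, after step 1, had probability at least $1/n$. Slot 1 and every reset slot have this property. The probability of the tracked state falls by a factor of at most $n$ per slot, so $t-s\ge k$. By the choice of $s$, the slots $s,\dots,t-1$ are light. These ranges are disjoint for different resets, and Lemma 2 finishes the proof. □

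Taking $k=\lfloor\ln(1/\varepsilon)/(2\ln n)\rfloor$ proves the upper bound in Theorem 1(c).

## 6. THE BENEFIT OF RANDOMIZATION WITH INTERVAL PREDICTION

All our microgrid lower bounds use generators from one fleet. It has $c_g=5$, $\beta_i=1$ and $c_{o,i}=10$ for all $i$, and
$$L=(6,2,7),\qquad c_m=(20,10,20),\qquad\eta=(1,2,0).$$
We abbreviate $\{1,2\}$ to $12$, and similarly for other states.

Table 2 evaluates (1) for four kinds of slot. Only slot B is uncertain, with $a\in[3.8,4.2]$. We write $\xi=5(a-4)\in[-1,1]$ and $\xi^\pm=[\pm\xi]^+$.

| Slot | $(a,h,p)$ | $\min\psi$ | $\emptyset$ | 1 | 2 | 3 | 12 | 23 | 13 | 123 |
|---|---|---|---|---|---|---|---|---|---|---|
| A | $(8,8,10)$ | 110 | 10 | 0 | 0 | 30 | 0 | 20 | 20 | 20 |
| B | $(a,0,15)$ | 57 to 62 | $\xi^+$ | $\xi^-$ | $\xi^+$ | $\xi^-$ | ≥10 | ≥10 | ≥20 | ≥30 |
| C | $(8,0,19)$ | 109 | 43 | 9 | 35 | 0 | 1 | 1 | 11 | 21 |
| D | $(8,10,10)$ | 110 | 20 | 10 | 10 | 40 | 0 | 30 | 30 | 20 |

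Table 2: The entries are $\psi(y)-\min\psi$.

A *round* is the sequence A, B, C. A *block* consists of $k$ rounds, one slot D, and one idle slot with zero demand.

**THEOREM 5.** *Let $b,k\ge1$, and consider the interval forecast made of $b$ blocks. Some randomized algorithm has expected regret $b\,2^{-k}$ on every input. Every deterministic algorithm has regret at least $b$ on some input. On every input, $bk\le\mathsf{OPT}\le400\,bk$.*

PROOF. Stopping a generator in an idle slot saves at least 10 and adds at most one start-up. We may therefore assume that all schedules, online or offline, are at $\emptyset$ in idle slots. It then suffices to study one block.

*Accounting.* The *net cost* of a schedule is its start-up cost plus its entries in Table 2. Let $\chi(y)=1$ if $y$ contains generator 1 or 2, and $\chi(y)=0$ otherwise. A round entered from $y$, with states $y_A,y_B,y_C$, has *slack* equal to its net cost minus $2+\chi(y_C)-\chi(y)$. Slot D, entered from $y$, has slack equal to its net cost minus $1-\chi(y)$. The net cost of a block is then $2k+1$ plus its total slack.

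A round that pays an entry of 9 or more has slack at least 6. In any other round,
$$y_A\in\{1,2,12\},\qquad y_B\in\{\emptyset,1,2,3\},\qquad y_C\in\{3,12,23\}.$$
The entry for C then equals $\chi(y_C)$, so the slack is
$$\big[d(y,y_A)-1+\chi(y)\big]+\big[d(y_A,y_B)+d(y_B,y_C)-1\big]+\big[\text{entry for B}\big].\tag{4}$$
The first bracket is nonnegative because $\chi(y_A)=1$. The second is nonnegative because either generator 3 is started, or $y_C=12$ while $|y_B|\le1$. Slot D has slack 0 if it is entered from a state containing $12$ and uses $12$. Otherwise its slack is at least 1. Thus no slack is negative.

*The randomized algorithm.* From $\emptyset$ or $3$, toss a fair coin before slot A. Then use the following states in A, B, and C.

| Entering state | If $\xi\ge0$ | If $\xi<0$ |
|---|---|---|
| $\emptyset$ or 3, heads | $1,\ 1,\ 12$ | $1,\ \emptyset,\ 3$ |
| $\emptyset$ or 3, tails | $2,\ 3,\ 3$ | $2,\ 2,\ 12$ |
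| 12 | $12,\ 1,\ 12$ | $12,\ 2,\ 12$ |

This rule is online, since the state in A does not depend on $\xi$. All three brackets in (4) vanish on every listed path. In each round, a schedule not yet at $12$ reaches it with probability $1/2$, and then returns to it in every later round. The algorithm uses $12$ in slot D. Its total slack is 1 with probability $2^{-k}$ and 0 otherwise.

In particular, the optimum has slack 0, so regret equals slack. Adding the minima in Table 2 shows that the optimum of a block lies between $278k+111$ and $283k+111$.

*The deterministic lower bound.* The adversary chooses $\xi=-1$ if $y_A=1$, and $\xi=1$ otherwise. Every slack is now an integer.

Suppose a round is entered from $\emptyset$, $3$, or $23$ and has slack 0. The first bracket in (4) excludes $y_A=12$. The third forces $y_B\in\{\emptyset,2\}$ if $y_A=1$, and $y_B\in\{1,3\}$ if $y_A=2$. In either case, reaching $y_C=12$ would require starting both generators 1 and 2 during B and C, which the second bracket forbids. Hence $y_C\in\{3,23\}$.

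By induction, either some round has slack at least 1, or slot D is entered from $3$ or $23$ and has slack at least 1. □

**Remarks.** Taking $k=\lceil\log_2(1/\varepsilon)\rceil$ gives $G(\varepsilon)\ge1/(400k)$, as claimed in Theorem 1. Taking $b=2^k$ gives a horizon $T=2^k(3k+2)$, randomized regret 1, and deterministic regret $\Omega(T/\log T)$. Since $b$ is arbitrary, allowing an additive constant in the competitive ratio does not remove the gap.

## 7. LOWER BOUNDS FOR ONE AND TWO GENERATORS

### 7.1 Offers and Ladders

We construct inputs of the form
$$\psi_t(y)=\kappa_t+v_t(y)-v_{t-1}(y)+\mathsf{pen}_t(y),\qquad\mathsf{pen}_t\ge0,\tag{5}$$
where $v_0(y_0)=0$ and $v_T\equiv0$. A move from $y$ to $y'$ in slot $t$ has *price* $d(y,y')+v_{t-1}(y)-v_{t-1}(y')$. All prices will be nonnegative. By telescoping, a schedule costs the *base* $\sum_t\kappa_t$ plus its *charge*, the sum of its prices and penalties.

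Use generators 1 and 2 of Sec. 6, with $v_t(y)=\sum_{i\in y}s_i(t)$ and $s_i(t)\in[0,1]$. Starting generator $i$ then has price $1-s_i$, and stopping it has price $s_i$. We begin in the *neutral* setting $s_1=s_2=1/2$. Call $\emptyset,1,2$ the *working states*.

An *offer* names a move $u\to u'$ between working states that differ in one generator, a price $\pi\in[0,1/2]$, and a mass $m$. These data are announced in the message. The offer takes two slots.

1. In the first slot, one $s_i$ is changed so that the named move will have price $\pi$. No working state is penalized.
2. In the second slot, a randomized *reference algorithm* moves probability $m$ from $u$ to $u'$. The setting returns to neutral, and every working state that now has probability 0 receives penalty $1/2$.

The reference algorithm makes no other moves, so its expected charge is $\pi m$. A deterministic algorithm *complies* if it stays put or makes only the named move in the second slot, and ends in a state of positive probability. An algorithm that starts in a working state and does not comply is charged at least $1/2$. Indeed, every other start or stop has price at least $1/2$, and state $12$ will always have penalty at least 9.

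To *close* an input, add a slot with $s_1=s_2=0$. Further slots with this setting serve as *padding*. No working state is penalized in these slots.

**Realization.** Equation (5) prescribes the differences $D_i=\psi_t(\{i\})-\psi_t(\emptyset)\in[-1,1]$. Choose
$$h=0,\qquad p=15-D_2/2,\qquad a=(20-D_1)/(p-10).$$
Then $2<a<6$, and (1) gives
$$\psi(\emptyset)=pa,\quad\psi(1)=20+10a,\quad\psi(2)=30+p(a-2),\quad\psi(12)=\psi(1)+10.$$
These costs have the required differences, with $\kappa_t\in[50,70]$ and $\mathsf{pen}_t(12)\ge9$. For generator 1 alone, use $p=15$.

**Ladders.** Suppose the deterministic algorithm is at $u$, which has probability $m$. A *ladder* from $u$ to $u'$, with ratio $R>1$ and $J$ steps, makes offers of mass $m/J$ at the prices $\pi_j=R^{j-J}/2$, for $j=1,\dots,J$. It stops at the first step $j$ in which the deterministic algorithm is charged. This happens by step $J$, when $u$ becomes empty. The deterministic charge is at least $\pi_j$, while the expected reference charge is at most
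$$\frac mJ\cdot\frac R{R-1}\cdot\pi_j.\tag{6}$$

In each proof below, $\mathcal F$ is the finite set of inputs that the adversary can produce. On each of them, $\mathsf{OPT}$ lies between the base and the base plus the expected reference charge.

### 7.2 One Generator

**THEOREM 6.** *For generator 1 alone, $G(\varepsilon)\ge(2-o(1))\varepsilon\ln(1/\varepsilon)$.*

PROOF. Put
$$\ell=\ln(1/\varepsilon),\quad R=1+1/\ell,\quad J=\lfloor\ell(\ell-4\ln\ell)\rfloor,\quad\lambda=\frac{2J}{\ell+1}=(2-o(1))\ell.$$
Offer $\emptyset\to1$ for free, with mass $1/2$. If the deterministic algorithm does not comply, set $j=J$. Otherwise run a ladder from its state to the other state, ending at some step $j$. Its charge is at least $\pi_j$. By (6), the expected reference charge is at most $\pi_j/\lambda$.

Close the input, and pad until the base first reaches $\pi_j/(\lambda\varepsilon)$. The reference algorithm is then $(1+\varepsilon)$-competitive. Since $\pi_j\ge e^{-J/\ell}/2\ge\varepsilon\ell^4/2$, this target is at least $\ell^3/4$. The base before padding is $O(\ell^2)$, so $\mathsf{OPT}=(1+o(1))\pi_j/(\lambda\varepsilon)$. The deterministic regret is at least $\pi_j(1-1/\lambda)$, which is $(1-o(1))\lambda\varepsilon\cdot\mathsf{OPT}$. □

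### 7.3 Two Generators

**THEOREM 7.** *For generators 1 and 2, $G(\varepsilon)=\Omega(\sqrt{\varepsilon\log(1/\varepsilon)})$.*

PROOF. Let $J\ge2$ and $K=2^J$. The adversary closes the input as soon as an offer brings the total deterministic charge to $1/2$ or more. Until then, the algorithm complies.

First offer $\emptyset\to1$ for free, with mass 1. Each later round begins with the algorithm at $1$, with $\emptyset$ empty, and with the probability of $1$ a positive multiple of $1/K$. Offer $1\to\emptyset$ for free, with mass $1/K$.

- If the algorithm stays, offer $\emptyset\to2$ for free, with mass $1/K$.
- If it moves, run a ladder from $\emptyset$ to $1$ with $R=2$ and $J$ steps. Then return the remaining mass to $1$ by a free offer.

There are at most $K$ rounds without a ladder, because each completed one removes mass $1/K$ from state $1$. A round whose ladder ends at step $j$ uses at most $j+2\le3K\pi_j$ offers. The final prices of all ladders sum to less than 1. Hence there are at most $5K+1$ offers, and by (6) the expected reference charge is at most $2/(KJ)\le1/4$.

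Pad the input to $11K$ slots. The reference algorithm is $(1+1/(K^2J))$-competitive. The deterministic regret is at least $1/4$, and $\mathsf{OPT}\le771K$. Choose the least $J$ with $4^JJ\ge1/\varepsilon$. Then $1/K=\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$. □

## 8. EXTENSION TO METRICAL TASK SYSTEMS

Now let the states form a metric space $(X,d)$ with $n\ge2$ points and a fixed initial state. The tasks $\psi_t:X\to[0,\infty)$ are arbitrary.

Lemma 1 holds with $B=2\operatorname{diam}X$ and $w_0(y)=d(y_0,y)$. The appended slot is now a move to a fixed minimizer of $w_T$, with toll $w_T(y)-\mathsf{OPT}\in[0,B]$ and no overflow.

### 8.1 Regret per Task

An algorithm has *rate* $\varepsilon$ on $\mathcal F$ if its expected regret is at most $\varepsilon T$ on each member of length $T$. Let $G_X(\varepsilon)$ be the supremum of the best deterministic rate, over all forecast models that admit randomized rate $\varepsilon$.

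**THEOREM 8.** *As $\varepsilon\to0$, with constants depending on $X$,*
$$G_X(\varepsilon)=\begin{cases}\Theta(\varepsilon\log(1/\varepsilon))&\text{if }X\text{ has two points},\\ \Theta(\sqrt{\varepsilon\log(1/\varepsilon)})&\text{if }X\text{ consists of three collinear points},\\ \Theta(1/\log(1/\varepsilon))&\text{otherwise.}\end{cases}$$

PROOF. *Upper bounds.* Repeat the proofs of Theorems 2–4, bounding the numbers of switches and light slots by $T+1$. For two points, use $\beta=B$. For three collinear points, let $Z_t$ be the $\theta$-quantile of $Y_t$ along the line. This preserves the marginals, minimizes expected movement, and gives at most three cells, so it replaces Lemma 3. The three regret bounds become
$$\lambda\varepsilon T+\lambda\gamma B(T+1),\qquad 3\Lambda\varepsilon T/q+56qB(T+1),\qquad n^{k+1}\varepsilon T+B(T+1)/k.$$
The parameter choices of Sec. 5 give the claimed rates.

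*Offers in a metric.* Join $u$ and $u'$ in a graph $H$ if no third point $y$ has $d(u,y)+d(y,u')=d(u,u')$. This graph is connected, by induction on distance.

For an edge $uu'$, the function $v(y)=(d(y,u)-d(y,u'))/2$ is 1-Lipschitz and has $v(u')-v(u)=d(u,u')$. The Lipschitz inequality is strict between either endpoint and any third point. Multiply the values outside $\{u,u'\}$ by a number slightly below 1. Then $u\to u'$ has price 0, and every other move has positive price.

Take the neutral setting to be $0$, and use $(1-\pi/d(u,u'))v$ for an offer at price $\pi$. After rescaling the metric, all distances and all prices of other moves are at least $1/2$. A large constant $\kappa_t$ makes (5) nonnegative. Thus offers work as in Sec. 7.1, with every state a working state. Free offers of mass 1 bring a complying algorithm to any desired starting point.

*Lower bounds.* For two points, use the proof of Theorem 6, padding until the length reaches $\pi_j/(\lambda\varepsilon)$. For three collinear points, use the proof of Theorem 7, with the middle point as $\emptyset$.

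In every other case, $H$ contains a triangle, a four-vertex path, or a three-leaf star. Designate two *risky* vertices and one or two *safe* vertices as follows.

- In a triangle, two vertices are risky and the third is safe.
- In a path, the middle vertices are risky and the ends are safe.
- In a star, two leaves are risky and the third is safe. The center is used only for transit.

Start with all mass at one risky vertex. In each round, free offers send half the risky mass to the other risky vertex. A complying algorithm ends at one of the two. Free offers then send the other half to a safe vertex, along a route that avoids the algorithm's position. The adversary stops at any failure to comply.

After $k$ rounds, add a neutral slot with penalty $1/2$ at the algorithm's position. Its charge is at least $1/2$, the expected reference charge is at most $2^{-k-1}$, and $T=O(k)$. Take $k=\lceil\log_2(1/\varepsilon)\rceil$. □

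### 8.2 Competitive Ratios

Tasks may be arbitrarily cheap, so Lemma 2 has no analogue for general metrics. In the worst case, this costs a factor of $\log\log(1/\varepsilon)$.

**THEOREM 9.** *Fix a finite metric. If a randomized algorithm is $(1+\varepsilon)$-competitive on a forecast model, then some deterministic algorithm has ratio*
$$1+O\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)\qquad(\varepsilon\to0).$$
*This order is attained on the star with a center and four leaves at unit distance from it.*

PROOF. *Upper bound.* Scale the minimum distance to 1, fix $k\ge2$, and put $\rho_t=\mathbb E\,r_t(Y_{t-1},Y_t)$. Each $w_t(y)$ is nondecreasing in $t$, and $w_T(y)\le w_0(y)+2\,\mathsf{OPT}$. Group the slots into *epochs* by the value of
$$\Big\lfloor k\sum_y\big(w_{t-1}(y)-w_0(y)\big)\Big\rfloor.$$
There are at most $2nk\,\mathsf{OPT}$ boundaries between epochs. If $s\le t$ lie in one epoch, then $w_{t-1}\le w_{s-1}+1/k$. By telescoping and the triangle inequality, every schedule with $Y_{s-1}=u$ and $Y_t=u'$ therefore satisfies
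$$r_t(u,u')\le\frac1k+\sum_{i=s}^tr_i(Y_{i-1},Y_i).\tag{7}$$

Let $\alpha=1/(2nk^2)$. The algorithm runs in phases, keeping an *anchor* $u$ and a *level* $m$. A phase that begins in slot $t$ takes a most likely value of $Y_{t-1}$ as its anchor, with $m=1/n$.

In slot $t$, let $s$ be the first slot of the current epoch in which the present anchor and level were in force. If $\Pr(Y_{s-1}=u,Y_t\ne u)<\alpha m$, set $y_t=u$. Otherwise *hop*: choose $y_t\ne u$ to maximize $\Pr(Y_{s-1}=u,Y_t=y_t)$, and make it the anchor from the next slot on, with level $\alpha m/n$. A phase ends after $k$ hops, or at the end of the $(nk^2)$-th epoch that it meets.

All levels are at least $m_*=(\alpha/n)^k/n$. An anchor starts with probability at least $m$. Until the next hop it loses less than $\alpha m$ per epoch, so its probability stays at least $m/2$. A slot without a hop thus contributes at most $2\rho_t/m_*$ to the regret, and so does the appended slot. By (7), a hop contributes at most $1/k+\sum_{i=s}^t\rho_i/m_*$, and the ranges $[s,t]$ of different hops are disjoint. Each change of phase adds at most $B$.

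Every hop after the first slot of a phase is an actual move and costs at least 1. So the number of phase changes is at most
$$\frac{\mathsf{cost}(y)}{k-1}+\frac{2\,\mathsf{OPT}}k\le\frac{4\,\mathsf{cost}(y)}k,$$
and there are at most $3\,\mathsf{cost}(y)$ hops. Altogether,
$$\mathsf{reg}(y)\le3n(2n^2k^2)^k\,\mathbb E\,\mathsf{reg}(Y)+\frac{3+4B}k\,\mathsf{cost}(y).$$
Take $k=\lfloor\ln(1/\varepsilon)/(8\ln\ln(1/\varepsilon))\rfloor$.

*Lower bound.* Let $c$ be the center. Call one leaf safe and the other three risky. An ordinary free offer sets $v=-1$ at its source leaf or $v=1$ at its target leaf, and uses $\kappa_t=1$. The adversary closes the input once the deterministic charge reaches $1/2$. Put $\delta=1/(2k)$.

A round begins with the algorithm and all the risky mass $m$ at a leaf $u$. Let $z,z'$ be the other risky leaves. In one slot, set $v(u)=-1+\delta$ and $v(z)=1-\delta$, with $v=0$ elsewhere. From this setting, the moves $u\to c$ and $c\to z$ can each be offered for free by changing one value by $\delta$. These *cheap offers* use penalty $\delta$ and $\kappa_t=\delta$. Failure to comply with one costs at least $\delta$.

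Use cheap offers to send packets of mass $m/k$ from $u$ through $c$ to $z$, until the algorithm is charged or enters $c$. One of these happens by the time the last packet leaves $u$. Restore $v=0$ in one slot, and continue with ordinary offers:

- If the algorithm was charged in this round, gather all the risky mass at $z'$.
- Otherwise it is at $c$ with one packet. Send that packet to $z'$, and then send the remaining risky mass to the safe leaf.

In both cases the algorithm ends at $z'$, unless its total charge has reached $1/2$. The base of a round is $O(1)$.

If the game lasts $2k$ rounds, fewer than $k$ of them were charged, so the risky mass is at most $k^{-k}$. Add a final penalty of $1/2$ at the algorithm's position. The reference algorithm is $(1+k^{-k})$-competitive, while the deterministic regret is at least $1/4$ and $\mathsf{OPT}=O(k)$. Choose the least $k\ge2$ with $k^{-k}\le\varepsilon$. □

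## 9. CONCLUSION AND FUTURE WORK

We determined how much randomization can be worth when a forecast permits nearly optimal scheduling. For identical generators, a threshold rule removes randomization at a logarithmic loss in the excess ratio. Two different generators can force a nearly quadratic gap, and three can force an exponential one. Conclusions drawn from a single generator therefore need not hold for even a small mixed fleet.

The lower bounds are worst-case constructions that rely on ties between schedules, and we make no claim about how often such ties occur in real traces. The examples for one and two generators use scenario lists, so the exact gap under interval forecasts alone remains open in those cases. Fleets with ramping limits or minimum on/off times also remain to be treated.
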